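# On the Hardness of Designing Output Codes for Multiclass Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An output code turns the predictions of binary classifiers into a multiclass prediction. Crammer and Singer proved that choosing the best discrete code for given classifiers is NP-complete. Their proof encodes Vertex Cover and recovers a cover from the mistakes of a code. We give a simpler proof, directly from satisfiability, in which no mistakes are counted. Each clause and each variable becomes one example, and a satisfying assignment is read off the set difference of two rows of the code. The proof covers any number of classes and shows that it is already hard to decide whether an error-free code exists. A small variation handles signed codes and deterministic tie-breaking.

## 1 Introduction

A common way to learn a classifier with many labels is to combine classifiers with two. In the output coding method of Dietterich and Bakiri [5], each label is assigned a row of a code matrix, and an instance receives the label whose row best matches the binary predictions. The matrix is often fixed in advance, but one may also try to fit it to the data.

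Crammer and Singer [4] studied this design problem. Their main theorem, Theorem 2 of [4], states that it is NP-complete to decide whether some discrete code makes at most $q$ mistakes on a given sample. This result is their reason for introducing continuous codes. Their proof, the only earlier one we know of, adapts a reduction of Höffgen and Simon [7] from Vertex Cover. It duplicates the coordinates and the edge examples, assembles a vertex set from the misclassified examples, and adds four inequalities to show that this set is a cover. That argument is valid even for real matrices, which is more than the theorem needs.

Discreteness of the weights is a known source of hardness in its own right. Pitt and Valiant [9] showed that it is NP-hard to fit a sample exactly by a threshold function with weights in $\{0,1\}$, and Amaldi and Kann [1] studied related systems of linear relations in discrete variables. The result of [9] is the closest to ours in spirit. It concerns a different class, since a two-row code gives weights in $\{-1,0,1\}$ and has no adjustable threshold.

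In this paper we use discreteness to prove the theorem of Crammer and Singer in a few lines. We start from the textbook formulation of satisfiability as a zero-one program (cf. Karp [8]): choose at least one literal from each clause, and fewer than two from each complementary pair. Our observation is that these two kinds of constraints are the two classes of a code design problem, once two spare columns supply the number two. The only result we assume is that satisfiability of formulas in conjunctive normal form (SAT) is NP-complete, even with at most three literals per clause [3, 8].

We fix notation in Sec. 2 and give the entire proof in Sec. 3. In Sec. 4 we treat other conventions for the alphabet and for ties. In Sec. 5 we explain what happens to the reduction when the code is continuous.

## 2 Discrete codes

Suppose that there are $k$ classes and $l$ binary classifiers. Since the classifiers are given, an example is a pair $(\bar h,y)$, where $\bar h\in\{0,1\}^l$ lists their predictions and $y\in\{1,\ldots,k\}$ is the label. A sample is a finite list of examples. A discrete code is a matrix $M\in\{0,1\}^{k\times l}$, and the *score* of a row on an example is its inner product with $\bar h$.

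We identify a binary vector with the set of columns in which it equals one. An example is then a labeled set $(A,y)$, the rows are sets $M_1,\ldots,M_k$, and the score of row $r$ is

$$|A\cap M_r| .$$

The classifier predicts a class of highest score. Two treatments of ties appear in [4]. In the proof of their Theorem 2 a tie is a mistake. In their Eq. (1) a tie is broken uniformly at random and mistakes are counted in expectation. We handle both at once. Under either rule, a code makes no mistakes exactly when, on every example, the correct row scores strictly more than every other row. We call such a code *perfect*.

## 3 Finding a discrete output code

We now prove that code design is intractable. Theorem 2 of [4] is the case $k=2$ of the following statement.

**Theorem 1** *For every fixed $k\ge2$, the problem below is NP-complete, even when $q=0$.*

`Input:` *An integer $q\ge 0$ and a sample of examples from $\{0,1\}^l\times\{1,\ldots,k\}$.*

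`Question:` *Is there a code $M\in\{0,1\}^{k\times l}$ with at most $q$ mistakes on the sample?*

**Proof:** The problem is in NP, because the mistakes of a given code can be counted in polynomial time.

Let $\Psi$ be a formula in conjunctive normal form over the variables $v_1,\ldots,v_n$, and regard each clause as a set of literals. Take one column for each of the $2n$ literals, and two more columns $a$ and $b$. The sample, which can be built in polynomial time, consists of

$$(C,\,1)\ \text{ for each clause } C, \qquad (\{v_j,\neg v_j,a,b\},\,2)\ \text{ for each variable } v_j .$$

We claim that $\Psi$ is satisfiable if and only if this sample has a perfect code.

$(\Rightarrow)$: Let $M_1$ be the set of literals made true by a satisfying assignment. Let $M_2=\{a,b\}$, and leave any other rows empty. On a clause, row 1 scores at least 1 and all other rows score 0. On the example of a variable, row 2 scores 2 and all other rows score at most 1. The code is therefore perfect.

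$(\Leftarrow)$: Let $M$ be perfect and put $T=M_1\setminus M_2$. Row 1 beats row 2 on every clause, so every clause contains a literal of $T$. If $T$ contained both $v_j$ and $\neg v_j$, then on $\{v_j,\neg v_j,a,b\}$ row 1 would score at least 2 and row 2 at most 2, although the label is 2. Hence some assignment makes all the literals of $T$ true, and it satisfies $\Psi$. ■

Table 1 compares this proof with the original one.

| | Proof in [4] | Proof above |
|---|---|---|
| Source problem | Vertex Cover | SAT |
| Mistakes allowed | Size of the cover | None |
| Recovering a solution | Assign a vertex to each mistake, then bound the number of vertices | Take $M_1\setminus M_2$ |
| Verifying it | Combine the inequalities of four examples | Inspect one example at a time |
| More than two classes | Stated without proof | Included |

Table 1: The steps of the two reductions.

The same reduction gives some further information.

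**Corollary 2** *For all fixed $k\ge2$ and $q\ge0$, the problem of Theorem 1 is NP-complete even when each example has at most four ones. Unless P = NP, no polynomial time algorithm finds a code whose number of mistakes is within any multiplicative factor of the minimum.*

**Proof:** Start from a formula with at most three literals per clause, and list each example $2q+1$ times. A perfect code still makes no mistakes. Any other code pays at least $1/2$ on every copy of some example, and so pays more than $q$ in total. This proves the first claim. For the second, such an algorithm would return a perfect code whenever one exists, and would thus decide SAT. ■

## 4 Signed codes and other rules for ties

Theorem 2 of [4] is stated over $\{0,1\}$, but output codes are usually written over $\{-1,+1\}$. Identify a signed vector with the set of its positive coordinates. The inner product of an example $A$ with row $r$ is then

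$$l-2|A\,\triangle\, M_r| \;=\; l-2|A|+4|A\cap M_r|-2|M_r| . \tag{1}$$

The last term depends on the row, so changing the alphabet can change the classifier. One may also wish to break ties by a fixed priority order on the classes. Both changes shift the threshold at which one row is preferred to another. We control this threshold by adding the zero vector and a unit vector to the sample, a familiar device in reductions for threshold units (see for instance [2]).

**Theorem 3** *For every fixed $k\ge 2$, it is NP-complete to decide whether some code makes no mistakes in each of the following settings:*

*(a) Codes and examples are over $\{-1,+1\}$, and ties are counted as mistakes, broken uniformly at random, or broken by a fixed priority order.*

*(b) Codes and examples are over $\{0,1\}$, and ties are broken by a fixed priority order.*

**Proof:** Membership in NP is as before. If there is a priority order, rename the classes so that class 2 has the highest priority. Given $\Psi$ with $n\ge1$ variables, take as columns the $2n$ literals, three columns $a,b,c$, and a set $Z$ of $n-1$ further columns. Give label 1 to each clause and to $\{a\}$. Give label 2 to each set $\{v_j,\neg v_j,b\}$ and to $\emptyset$.

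For a code $M$, put $d(A)=|A\cap M_1|-|A\cap M_2|$, and let $\Delta(A)$ be the score of row 1 minus the score of row 2. Using Eq. (1),

$$\Delta(A)=\begin{cases}4d(A)-2(|M_1|-|M_2|)&\text{in setting (a),}\\ d(A)&\text{in setting (b).}\end{cases} \tag{2}$$

We show that $\Psi$ is satisfiable if and only if some code makes no mistakes.

$(\Rightarrow)$: Let $M_1$ consist of $a$ and the true literals of a satisfying assignment. Let $M_2=Z\cup\{b\}$, and let $M_r=M_2\cup\{c\}$ for $r\ge3$. Then $|M_1|-|M_2|=1$. Moreover, $d\ge1$ on the examples labeled 1 and $d=0$ on those labeled 2.

In setting (a), we get $\Delta\ge2$ on label 1 and $\Delta=-2$ on label 2. Every row $r\ge3$ always scores 2 less than row 2, so the correct row wins outright. In setting (b), every row $r\ge3$ always scores the same as row 2. Row 1 therefore wins outright on label 1, while on label 2 all rows tie and class 2 is chosen.

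$(\Leftarrow)$: If $M$ makes no mistakes, then $\Delta>0$ on label 1 and $\Delta\le0$ on label 2. By Eq. (2), $d$ is larger on every example labeled 1 than on every example labeled 2. Thus, for each clause $C$ and each variable $v_j$,

$$d(C)>d(\emptyset)=0, \qquad d(\{v_j,\neg v_j,b\})<d(\{a\})\le1 .$$

The first inequality shows that every clause meets $T=M_1\setminus M_2$. The second shows that $T$ contains no complementary pair, since such a pair would give $d(\{v_j,\neg v_j,b\})\ge2-1=1$. Making the literals of $T$ true therefore satisfies $\Psi$. ■

## 5 Continuous codes

Suppose now that the entries of $M$ may be real. By rescaling, a sample has a perfect code exactly when the linear constraints

$$\bar h\cdot M_y-\bar h\cdot M_r\ge1 \qquad\text{for all examples }(\bar h,y)\text{ and all }r\ne y$$

are feasible. This is Eq. (12) of [4], and it is a linear programming problem. For the sample of Theorem 1, a solution can be written down whenever each clause has at least two literals. Put $1/2$ in row 1 at every literal, put 1 in row 2 at $a$ and $b$, and put 0 elsewhere.

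This accounts for the difference between the two proofs. Unless P = NP, a reduction that remains valid for real matrices cannot take $q=0$, so it has to keep track of mistakes. In return, the argument of [4, 7] also shows that minimizing mistakes over real matrices is hard. That is a separate statement, which our reduction does not give. The difficulty we exhibit is one that the continuous relaxation removes.

The other structural result of [4], which solves the inner step of their algorithm for continuous codes, is independent of the hardness theorem. We recall a short standard proof of it in App. A.

## 6 Conclusions and future research

We have shown that the NP-completeness of discrete code design follows from reading one row of the code as a set of true literals and using a second row to forbid complementary pairs. The problem is hard for every fixed number of classes $k\ge2$, even when no mistakes are allowed.

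Our reduction, like that of [4], chooses the predictions of the binary classifiers adversarially. It would be interesting to know which natural assumptions on trained classifiers make it possible to find a good discrete code efficiently.

## A The reduced quadratic program

The following statement is Theorem 5 of [4], together with their Corollary 4. In terms of $\bar D-\bar\nu$, it describes the Euclidean projection of $\bar D$ onto the probability simplex; see [10] for other proofs and history. The proof below is the classical Lagrange multiplier argument [6], and we claim no novelty for it.

**Theorem 4** *Let $\bar D\in\mathbb R^k$. Exactly one real $\theta$ satisfies $\sum_r\min\{\theta,D_r\}=\sum_rD_r-1$. The vector with components $\nu^*_r=\min\{\theta,D_r\}$ is the unique minimizer of $\|\bar\nu\|^2$ subject to $\bar\nu\le\bar D$ and $\sum_r\nu_r=\sum_rD_r-1$.*

**Proof:** The function $\theta\mapsto\sum_r\min\{\theta,D_r\}$ is continuous. It increases strictly from $-\infty$ to $\sum_rD_r$ on $(-\infty,\max_rD_r]$ and is constant afterwards. Hence $\theta$ exists and is unique, and $\bar\nu^*$ is feasible. Any feasible $\bar\nu$ has the same sum of components as $\bar\nu^*$, so

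$$\|\bar\nu\|^2-\|\bar\nu^*\|^2=\sum_r\left[(\nu_r-\theta)^2-(\nu^*_r-\theta)^2\right].$$

The unique point of $(-\infty,D_r]$ nearest to $\theta$ is $\nu_r^*$. Each term is therefore nonnegative, and vanishes only when $\nu_r=\nu^*_r$. ■
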